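# PERFECT SIMULATION OF AUTO-GAMMA MODELS WITHIN THE WORST-CASE MIXING TIME OF THE GIBBS SAMPLER

Claude

*Autonomous unpublished manuscript*

**Abstract:** Møller (1999) showed that coupling from the past simulates a pairwise auto-gamma model with positive base rates to any positive accuracy in finite time. For the same models, on arbitrary graphs, we give an algorithm which is exact in real arithmetic and we bound its cost. Let $A\ge1$ bound the sum of the shape parameters and let $\kappa\ge1$ bound the interaction strength. The expected cost, in sweeps of the cyclic Gibbs sampler, is at most of order $\sqrt\kappa\,\log(eA/\sqrt\kappa)$ if $\kappa\le A^2$, and of order $A\log^2(e\sqrt\kappa/A)$ otherwise. For all $A$ and $\kappa$ this is shown to be the order of the worst-case mixing time of that sampler. In contrast, on a triangle with fixed shape parameters, Møller's lower and upper processes need order $\sqrt\kappa$ sweeps just to agree within a factor of two.

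**Keywords:** Auto-gamma model; Bernoulli factory; coupling by change of measure; exact simulation; Gibbs sampling; mixing time; regeneration.

AMS MATHEMATICS SUBJECT CLASSIFICATION: 65C05, 60J22, 62M30.

## 1 Introduction

Coupling from the past (CFTP), due to Propp and Wilson (1996), was carried over by Møller (1999) to conditionally specified models with infinite state spaces. His main result concerns the auto-gamma model $\pi$, with density

$$f(x)\propto\exp\Big(-\sum_i\beta_ix_i-\sum_{i<j}\beta_{ij}x_ix_j\Big)\prod_{i=1}^k x_i^{\alpha_i-1},\qquad x\in(0,\infty)^k, \tag{1}$$

where $\alpha_i>0$, $\beta_i>0$ and $\beta_{ij}=\beta_{ji}\ge0$. He encloses the Gibbs sampler between a lower and an upper process. His Theorem 2 says that for each $\epsilon>0$ the algorithm stops almost surely, with an output within $\epsilon$ of a draw from $\pi$. For $\epsilon=0$ it does not stop, and no bound on the running time is stated.

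The error $\epsilon$ can be removed by other couplings, such as the multigamma coupler of Murdoch and Green (1998) and the layered couplers of Wilson (2000) and Corcoran and Schneider (2003). We know of no bound on the cost of these methods that is polynomial in the number of sites for general graphs and interactions. Jovanovski and Madras (2014) obtained geometric convergence rates for a related gamma hierarchy of depth three or four by following the ratios of two coupled chains. General bounds for the Gibbs sampler under log-concavity or isoperimetry (Ascolani, Lavenant and Zanella (2024); Goyal, Deligiannidis and Kantas (2025)) concern approximate sampling.

This paper makes Møller's theorem both exact and quantitative, with no restriction on the graph or on the size of the parameters. Put $b_{ij}=\beta_{ij}/(\beta_i\beta_j)$ for $i\ne j$ and $b_{ii}=0$. Let $A\ge1$ and $\kappa\ge1$ be known numbers such that

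$$\sum_i\alpha_i\le A,\qquad E\max_i\sum_jb_{ij}G_j\le\kappa, \tag{2}$$

where the $G_j\sim\Gamma(\alpha_j,1)$ are independent. One may always take $\kappa=\max\{1,A\max b_{ij}\}$. Write $\sigma=\sqrt\kappa$ and

$$\tau=\tau(A,\kappa)=\begin{cases}\sigma\log(eA/\sigma)&\text{if }\sigma\le A,\\ A\log^2(e\sigma/A)&\text{if }\sigma\ge A.\end{cases} \tag{3}$$

Theorem 1 gives an exact draw from $\pi$ at an expected cost of $O(\tau)$ Gibbs sweeps, with an absolute constant. The cost is thus only polylogarithmic in the interaction strength. Theorem 2 gives, for every $A$, $\kappa$ and $k\ge2$, a model satisfying (2) whose cyclic Gibbs sampler has not mixed after $\tau/200$ sweeps. Hence no CFTP algorithm for that sampler has a better worst-case order. Proposition 4 shows that Møller's processes alone cannot achieve this bound: on a triangle they need order $\sqrt\kappa$ sweeps to reach a fixed relative accuracy, while $\tau$ is of order $\log^2\kappa$.

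The algorithm has three parts. Møller's processes first confine all paths to a set whose diameter on the logarithmic scale is known, but may be large. Paths in this set are then steered together by small changes of the gamma variates. This is coupling by change of measure (Arnaudon, Thalmaier and Wang (2006)), whose discrete-time forms appear in Feldman et al. (2018), Altschuler and Talwar (2023) and Altschuler and Chewi (2023). Steering joins any given pair of paths with good probability, but it does not certify that all paths have met. The third part obtains an exact draw nevertheless, by adapting the atomic regeneration method of Lee, Doucet and Łatuszyński (2014). We describe this part first (Section 2) and treat the auto-gamma model in Section 3.

Throughout, arithmetic on real numbers is exact. An arithmetic operation, a comparison, an evaluation of exp or log, and the generation of a uniform or gamma variate each count as one operation. The lower bound concerns the Gibbs sampler and not arbitrary algorithms. Our constants are large, and no claim is made about performance on small examples.

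## 2 Markov chains with a random atom

Let $\pi$ be a distribution on a Borel set $\Omega\subseteq\mathbf R^k$, and fix $o\in\Omega$. Suppose that we can generate a random *environment* $\omega$ which determines, measurably, a Markov kernel $K_\omega$ on $\Omega$, a point $z_\omega\in\Omega$, and a label *good* or *bad*. Once $\omega$ is stored, we can make any number of independent draws from $K_\omega(x,\cdot)$ for any $x$. The probability

$$p_\omega(x)=K_\omega(x,\{z_\omega\})$$

need not be computable. We assume the following.

(a) $\pi$ is invariant for $K=EK_\omega$.

(b) $p_\omega(o)^2\le2p_\omega(x)$ for all good $\omega$ and all $x\in\Omega$.

(c) $\delta=E\big(p_\omega(o)^2\,\mathbf 1_{[\omega\text{ good}]}\big)>0$.

A *$p$-coin* is a source of independent tosses showing heads with probability $p$.

### 2.1 Perfect simulation algorithm (random atom)

Put $q_\omega=p_\omega(o)^2/6$ if $\omega$ is good and $q_\omega=0$ otherwise, so that $q_\omega\le p_\omega(x)/3$ for all $x$. A toss of a $p_\omega(x)$-coin takes one draw from $K_\omega$, and a toss of a $q_\omega$-coin takes at most two.

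In a *step* from $x$ we generate a new environment $\omega$ and move to $x'\sim K_\omega(x,\cdot)$. If $\omega$ is good and $x'=z_\omega$, we also toss a $q_\omega/p_\omega(x)$-coin by the method of Lemma 1 below. The step is *marked* if this coin shows heads.

The algorithm starts in $o$ and makes steps until two of them have been marked. It returns the state *from which* the second marked step was made.

### 2.2 Theoretical results (random atom)

We use the following result of Huber (2016, Theorem 1). Given $C>1$ and $0<\varepsilon<1$, one can toss a $Cu$-coin using on average at most $9.5C/\varepsilon$ tosses of a $u$-coin, for any unknown $u\le(1-\varepsilon)/C$. In particular, if $u\le1/4$, a $2u$-coin costs at most 38 tosses on average.

**Lemma 1** *Given a $p$-coin and a $q$-coin with unknown $p>0$ and $q\le p/3$, one can toss a $q/p$-coin using on average at most $152/p$ tosses of the given coins.*

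**Proof:** Repeatedly choose one of the two coins with equal probabilities and toss it, until heads appears. The last coin chosen is the $q$-coin with probability $u=q/(p+q)\le1/4$, and the expected number of tosses is $2/(p+q)$. This provides a $u$-coin, and hence a $2u$-coin.

Draw $J$ with $\Pr(J=j)=2^{-j}$, $j\ge1$, and report heads if $J$ tosses of the $2u$-coin all show heads. This has probability $\sum_{j\ge1}u^j=q/p$. By Wald's identity the expected number of tosses is at most $2\cdot38\cdot2/(p+q)$. ∎

**Proposition 1** *Under (a)–(c) the algorithm stops almost surely and its output has distribution $\pi$. On average it uses $12/\delta$ environments and at most $3660/\delta$ draws from the kernels $K_\omega$. Moreover, $\|K^j(x,\cdot)-\pi\|_{TV}\le(1-\delta/6)^j$ for all $x$ and $j$.*

**Proof:** Put $\eta=Eq_\omega=\delta/6$ and $\nu(B)=E(q_\omega\mathbf 1_B(z_\omega))/\eta$. Given $\omega$, a step from $x$ is marked with probability $q_\omega$. This also holds if $p_\omega(x)=0$, since then $q_\omega=0$. Hence, for every $x$,

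$$\Pr(\text{the step is marked and }x'\in B)=\eta\,\nu(B).$$

So $K(x,\cdot)=\eta\nu+Q(x,\cdot)$, where the kernel $Q$ describes the unmarked steps and has total mass $1-\eta$. This minorization gives the last assertion.

By (a), $\pi=\eta\nu+\pi Q$, and iteration yields $\pi=\eta\sum_{j\ge0}\nu Q^j$. After the first marked step the state has distribution $\nu$. The probability that exactly $j$ unmarked steps follow and that the output lies in $B$ is $\eta\,\nu Q^j(B)$. Summing over $j$ gives $\pi(B)$.

The number of steps is a sum of two geometric variables with mean $1/\eta$. Given $x$ and $\omega$, Lemma 1 is invoked with probability at most $p_\omega(x)$, and it then takes on average at most $304/p_\omega(x)$ draws. So each step, given the earlier ones, takes on average at most 305 draws. ∎

### 2.3 Comments (random atom)

(i) The mixture representation of $\pi$ is the one behind the multigamma coupler; see Murdoch and Green (1998) and Hobert and Robert (2004). Lee, Doucet and Łatuszyński (2014) implement it with a Bernoulli factory when there is a fixed point which is hit from every state with probability at least a known constant. Here the point is random, and condition (b) replaces the known constant.

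(ii) Lemma 1 combines the two-coin method (Gonçalves, Łatuszyński and Roberts (2017)) with the power series device of Nacu and Peres (2005).

## 3 Perfect simulation of auto-gamma models

Let $\pi$ be given by (1), and let $A$ and $\kappa$ satisfy (2). After replacing $x_i$ by $\beta_ix_i$ we may assume that $\beta_i=1$ and $\beta_{ij}=b_{ij}$. The $i$th full conditional is then the gamma distribution with shape $\alpha_i$ and rate

$$\gamma_i(x_{-i})=1+\sum_jb_{ij}x_j .$$

We take $\Omega=[0,\infty)^k$ and $o=0$. Inequalities between vectors are coordinatewise. For $R\ge1$,

$$x_{-i}\le Ry_{-i}\quad\Longrightarrow\quad\gamma_i(x_{-i})\le R\,\gamma_i(y_{-i}). \tag{4}$$

For $x,y\in(0,\infty)^k$ put $d(x,y)=\max_i|\log(x_i/y_i)|$.

An *array of length $N$* is a family $g=(g(t,i):1\le t\le N,\ 1\le i\le k)$ of positive numbers. A random array is *standard* if its entries are independent and its $(t,i)$ entry is $\Gamma(\alpha_i,1)$. The path from $x$ driven by $g$ is defined by $X(0)=x$ and

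$$X(t,i)=g(t,i)/\gamma_i(X(t,i)_\leftarrow),$$

where, in Møller's notation,

$$X(t,i)_\leftarrow=(X(t,1),\dots,X(t,i-1),X(t-1,i+1),\dots,X(t-1,k)).$$

Write $\Phi(x,g)=X(N)$. If $G$ is standard, then $\Phi(x,G)\sim P^N(x,\cdot)$, where $P$ is the kernel of one sweep of the cyclic Gibbs sampler. A sweep takes $O(k+m)$ operations, where $m$ is the number of pairs with $b_{ij}>0$.

### 3.1 Perfect simulation algorithm (auto-gamma)

Set $\theta=\log(eA/\sigma)$ if $\sigma\le A$, and $\theta=A/\sigma$ otherwise. Define

$$n=\lceil3\sigma\theta\rceil,\qquad\Delta=2\log\coth\theta,\qquad T=\lceil4\Delta(1+A\Delta)\rceil,\qquad h=\Delta/T. \tag{5}$$

*Confinement.* Given an array $g$, Møller's lower and upper processes started at time 1 are defined by $L(1,i)=0$, $U(1,i)=g(1,i)$ and, for $t\ge2$,

$$L(t,i)=g(t,i)/\gamma_i(U(t,i)_\leftarrow),\qquad U(t,i)=g(t,i)/\gamma_i(L(t,i)_\leftarrow). \tag{6}$$

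An array of length $2n$ is *tight* if $U(2n)\le e^\Delta L(2n)$.

*Steering.* Let $x,y\in(0,\infty)^k$, let $g$ have length $T$, and let $X$ be the path from $x$ driven by $g$. We construct an array $g'=\Psi_{xy}g$ together with the path $Y$ from $y$ driven by $g'$. Proceeding in the order of the updates, put

$$u(t,i)=\log\frac{\gamma_i(Y(t,i)_\leftarrow)}{\gamma_i(X(t,i)_\leftarrow)},\qquad s(t,i)=\max\{-h,\min\{h,u(t,i)\}\},\qquad g'(t,i)=e^{s(t,i)}g(t,i).$$

Note that $s(t,i)$ depends only on the entries of $g$ that precede $(t,i)$. Define also

$$W_{xy}(g)=\prod_{t,i}\exp\big\{\alpha_is(t,i)-(e^{s(t,i)}-1)g(t,i)\big\}. \tag{7}$$

*The kernel.* The environment $\omega=(H,H',G)$ consists of independent standard arrays of lengths $2n$, $2n$ and $T$. It is good if both $H$ and $H'$ are tight. Put $y_0=\Phi(0,H')$ and $z_\omega=\Phi(y_0,G)$.

To draw from $K_\omega(x,\cdot)$, generate new independent standard arrays $G_1,G_2$ of length $T$ and an independent uniform variate $V$ on $(0,1)$. Then proceed as follows.

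1. Compute $x'=\Phi(x,H)$, $x''=\Phi(x',G_1)$ and $y=\Phi(x'',H')$.
2. If $V\le W_{y_0y}(G)\,W_{yy_0}(G_2)$, *accept* and return $\Phi(y,\Psi_{y_0y}G)$. Otherwise return $\Phi(y,G_2)$.

The *perfect simulation algorithm* is the algorithm of Section 2.1 applied to these kernels.

### 3.2 Theoretical results (auto-gamma)

We begin with a pathwise bound for the processes (6). For $l\ge1$ put

$$S_l=\max_i\Big\{\sum_{j<i}b_{ij}g(2l,j)+\sum_{j>i}b_{ij}g(2l-1,j)\Big\},\qquad\theta_l=(1+S_l)^{-1/2}.$$

**Proposition 2** *Every path $X$ driven by $g$ satisfies $L(t)\le X(t)\le U(t)$ for $t\ge1$. For every $l\ge1$,*

$$U(2l)\le\coth^2(\theta_1+\dots+\theta_l)\,L(2l). \tag{8}$$

*A standard array of length $2n$ is tight with probability at least $3/4$.*

**Proof:** The sandwiching holds at $t=1$ since $\gamma_i\ge1$, and it propagates since $\gamma_i$ is increasing. For $l=1$, using $U\le g$,

$$U(2,i)/L(2,i)\le\gamma_i(U(2,i)_\leftarrow)\le1+S_1=\theta_1^{-2}\le\coth^2\theta_1 .$$

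Let $l\ge2$ and assume (8) for $l-1$. Put $R=\coth^2(\theta_1+\dots+\theta_{l-1})$ and $R_*=\coth^2\theta_l$. Put also $S=R_*-1$, so that $S>0$ and $S\ge S_l$. By (4), $U(t)\le RL(t)$ for all $t\ge2l-2$.

Fix $i$. Let $t_j=2l$ for $j<i$ and $t_j=2l-1$ for $j>i$, and put

$$c_j=b_{ij}g(t_j,j),\qquad v_j=1/\gamma_j(U(t_j,j)_\leftarrow)\in(0,1].$$

Then $\sum_jc_j\le S$ and $L(t_j,j)=g(t_j,j)v_j$. Since $\gamma_j-1$ is linear with nonnegative coefficients,

$$\gamma_j(L(t_j,j)_\leftarrow)\ge1+(1/v_j-1)/R.$$

Therefore

$$U(t_j,j)\le g(t_j,j)F(v_j),\qquad\text{where }F(v)=\frac{Rv}{1+(R-1)v}.$$

The function $F$ is concave on $[0,1]$ and $F(0)=0$. So with $v=\sum_jc_jv_j/S\in[0,1]$, Jensen's inequality gives $\sum_jc_jF(v_j)\le SF(v)$. Thus

$$\frac{U(2l,i)}{L(2l,i)}\le\frac{1+SF(v)}{1+Sv}=1+\frac{(R-1)(R_*-1)\,v(1-v)}{(1-v+Rv)(R_*v+1-v)}.$$

By the Cauchy–Schwarz inequality the last denominator is at least $v(1-v)(\sqrt R+\sqrt{R_*})^2$. Hence

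$$\frac{U(2l,i)}{L(2l,i)}\le1+\frac{(R-1)(R_*-1)}{(\sqrt R+\sqrt{R_*})^2}=\Big(\frac{1+\sqrt{RR_*}}{\sqrt R+\sqrt{R_*}}\Big)^2 .$$

The addition formula for $\coth$ now gives (8).

For a standard array, $ES_l\le2\kappa$ by (2). So the average $\bar S$ of $S_1,\dots,S_n$ is at most $8\kappa$ with probability at least $3/4$. On this event, convexity and $\kappa\ge1$ give

$$\theta_1+\dots+\theta_n\ge n(1+\bar S)^{-1/2}\ge n/(3\sigma)\ge\theta,$$

and the array is tight by (8). ∎

**Remarks:** The gain of a square root from treating two sweeps together is familiar from the monomer-dimer recursion (Bayati et al. (2007)). Inequality (8) parallels the hyperbolic form of Birkhoff's contraction theorem in Cohen and Fausti (2023).

For a standard array the $\theta_l$ are independent and identically distributed in $(0,1]$, with mean at least $(3\kappa)^{-1/2}$. By Wald's identity, Møller's processes therefore reach $U\le(1+\epsilon)L$ after at most $2\sqrt{3\kappa}\,(1+\operatorname{arsinh}\epsilon^{-1/2})$ sweeps on average.

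**Proposition 3** *Let $x,y\in(0,\infty)^k$, let $g$ be an array of length $T$, and let $G$ be a standard array of length $T$.*

*(i) If $d(x,y)\le\Delta$, then $\Phi(y,\Psi_{xy}g)=\Phi(x,g)$.*

*(ii) $\Psi_{yx}\Psi_{xy}g=g$ and $W_{yx}(\Psi_{xy}g)=1/W_{xy}(g)$.*

*(iii) $E\big(W_{xy}(G)\varphi(\Psi_{xy}G)\big)=E\varphi(G)$ for every measurable $\varphi\ge0$, and $EW_{xy}(G)^2\le3/2$.*

**Proof:** (i) By construction,

$$|\log(Y(t,i)/X(t,i))|=|s(t,i)-u(t,i)|=\max\{|u(t,i)|-h,0\}.$$

We show by induction over the updates that this is at most $\Delta-th$. The inputs to update $(t,i)$ differ by at most $\Delta-(t-1)h$ on the logarithmic scale. Hence $|u(t,i)|\le\Delta-(t-1)h$ by (4), and the claim follows since $\Delta-th\ge0$. At $t=T$ the bound is zero.

(ii) Apply the construction to $(y,x,g')$, where $g'=\Psi_{xy}g$. By induction it produces the same two paths with their roles exchanged, and it changes the signs of $u(t,i)$ and $s(t,i)$. So it returns $g$. The $(t,i)$ factor of $W_{yx}(g')$ is $\exp\{-\alpha_is-(e^{-s}-1)e^sg(t,i)\}$ with $s=s(t,i)$, which is the reciprocal of the factor in (7).

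(iii) The $(t,i)$ factor in (7) is the ratio of the gamma densities with shape $\alpha_i$ and rates $e^{s(t,i)}$ and 1. Weighting the law of $G$ by $W_{xy}$ therefore gives a probability law. Under it, $e^{s(t,i)}G(t,i)$ is $\Gamma(\alpha_i,1)$ given the preceding entries. This proves the identity.

By (5), $|s(t,i)|\le h\le1/4$. Under the standard law, given the preceding entries, the square of the $(t,i)$ factor has mean

$$e^{2\alpha_is}(2e^s-1)^{-\alpha_i}=\big(1-(1-e^{-s})^2\big)^{-\alpha_i}\le\exp(3\alpha_ih^2/2).$$

Here we used $(e^h-1)^2\le1.3h^2\le0.09$ and $-\log(1-v)\le v/(1-v)$. Successive conditioning gives

$$EW_{xy}(G)^2\le\exp\big(3A\Delta^2/(2T)\big)\le e^{3/8}<3/2 .\qquad∎$$

**Theorem 1** *Let $\pi$ be any model (1), and let $A\ge1$ and $\kappa\ge1$ satisfy (2). The algorithm of Section 3.1 stops almost surely, and its output has distribution exactly $\pi$. Its expected number of operations is at most $C(k+m)\,\tau(A,\kappa)$, where $C$ is an absolute constant. Moreover,*

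$$\sup_x\|P^t(x,\cdot)-\pi\|_{TV}\le1/4\qquad\text{for }t\ge4000\,\tau(A,\kappa).$$

**Proof:** We verify (a)–(c) of Section 2 and then count operations.

To verify (a), condition on $H$, $H'$ and $G_1$. This fixes $y_0$ and $y$, while $G$ and $G_2$ remain independent standard arrays. Put $\Lambda=W_{yy_0}$ and $G^*=\Psi_{y_0y}G$. By Proposition 3(ii) and (iii), $G^*$ has density $\Lambda$ with respect to the standard law $\mu$, and we accept with probability $\min\{1,\Lambda(G_2)/\Lambda(G^*)\}$. On the event of acceptance, $(G_2,G^*)$ thus has the symmetric density

$$\min\{\Lambda(g_2),\Lambda(g^*)\} \tag{9}$$

with respect to $\mu\otimes\mu$. Replacing $G_2$ by $G^*$ on this event does not change its law, so the array used in step 2 is standard. It follows that $K=P^{4n+2T}$, which leaves $\pi$ invariant.

To verify (b), let $\omega$ be good, let $x\in\Omega$, and put $x'=\Phi(x,H)$ and $x_0'=\Phi(0,H)$. Since $H$ is tight, Proposition 2 gives $d(x',x_0')\le\Delta$. Let $\varphi(x'')\in[0,1]$ be the probability, given $\omega$ and $x''$, that the draw returns $z_\omega$. Then

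$$p_\omega(x)=E\varphi(\Phi(x',G_1)),\qquad p_\omega(0)=E\varphi(\Phi(x'_0,G_1)),$$

where the expectations are over $G_1$ only. By Proposition 3(iii) and (i),

$$p_\omega(0)=E\big(W_{x'x_0'}(G_1)\,\varphi(\Phi(x',G_1))\big).$$

The Cauchy–Schwarz inequality and $\varphi^2\le\varphi$ give $p_\omega(0)^2\le\frac32p_\omega(x)$.

To verify (c), condition again on $H$, $H'$ and $G_1$, and suppose that $H'$ is tight. Then $d(y_0,y)\le\Delta$, so by Proposition 3(i) an accepted draw returns $z_\omega$. Under $\mu$, the variable $\Lambda$ has mean 1 and variance at most $1/2$. By (9), the probability of acceptance is

$$E\min\{\Lambda,\Lambda'\}=1-\tfrac12E|\Lambda-\Lambda'|\ge1-\tfrac12\sqrt{2\operatorname{Var}\Lambda}\ge\tfrac12,$$

where $\Lambda$ and $\Lambda'$ are independent copies under $\mu$. Hence $E(p_\omega(0)\mid H,H')\ge1/2$ when $H$ and $H'$ are tight. Jensen's inequality and Proposition 2 give $\delta\ge(3/4)^2/4=9/64$.

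It remains to bound $n$ and $T$. Note that $\tau\ge1$. If $\sigma\le A$, then $\sigma\theta=\tau$ and

$$\Delta\le2(\coth\theta-1)=4/(e^{2\theta}-1)\le\sigma/A\le1,$$

so that $\Delta(1+A\Delta)\le1+\sigma\le2\tau$. If $\sigma>A$, then $\sigma\theta=A\le\tau$. The inequality $\coth\theta\le1+1/\theta$ then gives $\Delta\le2\log(e\sigma/A)$, so that $\Delta(1+A\Delta)\le6\tau$. In both cases $n\le4\tau$ and $T\le25\tau$.

Generating an environment, finding its label and $z_\omega$, and making one draw from $K_\omega$ each take $O((k+m)(n+T))$ operations. Proposition 1 now gives exactness and the bound on the cost. It also gives the last assertion, since $4n+2T\le66\tau$, $(1-3/128)^{60}<1/4$, and the distance to $\pi$ does not increase with $t$. ∎

The next theorem shows that both lines of (3), including the logarithms, are sharp for the Gibbs sampler.

**Theorem 2** *For all $A\ge1$, $\kappa\ge1$ and $k\ge2$ there is a model (1) on $k$ sites which satisfies (2) and for which*

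$$\|P^t(0,\cdot)-\pi\|_{TV}>1/4\qquad\text{for }0\le t\le\tau(A,\kappa)/200.$$

*For this model, under any coupling of the cyclic Gibbs sampler started from all states, the expected coalescence time is at least $\tau(A,\kappa)/800$ sweeps.*

**Proof:** Split the sites into blocks $\{1,\dots,r\}$ and $\{r+1,\dots,k\}$, where $1\le r<k$. Choose shapes that sum to $\alpha=A/2$ in each block. Let $\beta_i=1$, and let $b_{ij}=b=\kappa/A$ between the blocks and $b_{ij}=0$ within them. Then (2) holds. Under $\pi$ the two block sums have a symmetric joint density, so the first is at most the second with probability $1/2$. We show that for the chain started in 0 this event has probability below $1/4$ when $1\le t\le\tau/200$. The case $t=0$ is trivial.

Put $w_0=0$, $w_{2t-1}=b\sum_{i\le r}X(t,i)$ and $w_{2t}=b\sum_{i>r}X(t,i)$. Then

$$w_s=b\,\xi_s/(1+w_{s-1}),$$

where the $\xi_s\sim\Gamma(\alpha,1)$ are independent. Since $\alpha\ge1/2$, the usual bounds for the digamma and trigamma functions give

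$$E\log\xi_s\ge\log\alpha-1/\alpha\ge\log\alpha-2,\qquad\operatorname{Var}\log\xi_s\le1/\alpha+1/\alpha^2\le6/A .$$

Let $a=b\exp(E\log\xi_1)$, so that $a\ge\kappa/16$. Define $\bar w_0=0$ and $\bar w_s=a/(1+\bar w_{s-1})$. Put $\chi_0=0$ and $\chi_s=\log(w_s/\bar w_s)$ for $s\ge1$. Then

$$\chi_s=(\log\xi_s-E\log\xi_s)-\log\frac{1+w_{s-1}}{1+\bar w_{s-1}} .$$

The two terms are independent. The first is centred, and the second has modulus at most $|\chi_{s-1}|$. Hence $E\chi_s^2\le6s/A$.

Define $\phi>0$ by $2\sqrt a\sinh\phi=1$. By induction,

$$\bar w_{2t-1}=\sqrt a\,\frac{\cosh((2t-1)\phi)}{\sinh(2t\phi)},\qquad\bar w_{2t}=\sqrt a\,\frac{\sinh(2t\phi)}{\cosh((2t+1)\phi)} .$$

We have $\cosh(x-\phi)\cosh(x+\phi)\ge\cosh^2x$ and $2\phi\le a^{-1/2}\le4/\sigma$. Therefore $\bar w_{2t-1}/\bar w_{2t}\ge\coth^2(4t/\sigma)$. Markov's inequality gives

$$\Pr(w_{2t-1}\le w_{2t})\le\frac{E(\chi_{2t}-\chi_{2t-1})^2}{4\log^2\coth(4t/\sigma)}\le\frac{12\,t}{A\log^2\coth(4t/\sigma)} . \tag{10}$$

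Let $c=1/200$ and $1\le t\le c\tau$.

Suppose first that $\sigma\le A$, and put $v=eA/\sigma$, so that $t\le c\sigma\log v$. The inequality $\log\coth x\ge2e^{-2x}$ gives

$$\log^2\coth(4t/\sigma)\ge4v^{-16c}\ge4v^{-1/2}.$$

Thus (10) is at most $3ce\,v^{-1/2}\log v\le6c$.

Suppose next that $\sigma\ge A$, and put $v=e\sigma/A$, so that $t\le cA\log^2v$. Since $\log^2v\le16e^{-2}\sqrt v$,

$$4t/\sigma\le4ce\,v^{-1}\log^2v\le(64c/e)\,v^{-1/2}\le v^{-1/2}.$$

The inequality $\coth x\ge1/x$ gives $\log\coth(4t/\sigma)\ge\frac12\log v$. Thus (10) is at most $48c$.

In both cases (10) is at most $0.24$, which proves the first assertion. If all paths have coalesced by time $t$, then the path from 0 agrees with a stationary path. So the coalescence time exceeds $t$ with probability greater than $1/4$ for each integer $t\in[0,\tau/200]$. Summing over $t$ gives the second assertion. ∎

### 3.3 Comments and examples (auto-gamma)

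(i) Admissible values of $\kappa$ are easy to find. Put $b=\max b_{ij}$, assumed positive, and $\rho=\max_i\sum_jb_{ij}\alpha_j$. The expectation in (2) is at most $Ab$. It is also at most $2\rho+2b\log k$, because

$$E\exp\Big(\sum_jb_{ij}G_j/(2b)\Big)=\prod_j\big(1-b_{ij}/(2b)\big)^{-\alpha_j}\le e^{\rho/b}\qquad\text{for each }i.$$

The first bound gives $\tau=O(A\log^2(2+b/A))$. For example, with unit shapes, $O(k\log^2(2+b/k))$ sweeps suffice on every graph. Whatever $\kappa$ is used, we also have $\tau=O(\sqrt\kappa\,\log(2+A))$, which is the more useful form when interactions are moderate.

(ii) Møller (1999) records a suggestion of Murdoch: run the processes (6) until they are close, and then switch to an exact coupler. Our algorithm is a hybrid of this kind, except that for $\kappa\gg A^2$ it switches while the bound on $U/L$ is still of order $\kappa/A^2$. The following example shows that waiting for a bounded ratio can be far more expensive.

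**Proposition 4** *Let $k=3$, $\alpha_i=2$, $\beta_i=1$ and $\beta_{ij}=b\ge1$ for all $i\ne j$. If the processes (6) are driven by a standard array, then for all $t\ge1$ and $R\ge1$,*

$$\Pr\big(U(t,i)\le R\,L(t,i)\text{ for some }i\big)\le3t\sqrt{R/b}.$$

**Proof:** Let $G$ be the array. Independently of $G$, let $Z(0)$ have density proportional to

$$z_1z_2z_3\exp(-z_1z_2-z_1z_3-z_2z_3).$$

A linear change of the variables $\log z_i$ shows that this is a proper density, under which the three products $z_iz_j$ are independent unit exponentials. Define $Z(t,i)=G(t,i)/\Sigma(t,i)$, where $\Sigma(t,i)$ is the sum of the two entries of $Z(t,i)_\leftarrow$. This is the Gibbs sampler for the displayed density, started in equilibrium. Since $z_j+z_l\ge2\sqrt{z_jz_l}$, we have $E(1/\Sigma(t,i))\le\sqrt\pi/2<1$, where $\sqrt\pi=\Gamma(1/2)$.

Let $M(t,i)$ be the sum of the terms $1/\Sigma$ over all updates up to and including $(t,i)$. We claim that

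$$U(t,i)\ge Z(t,i)/M(t,i),\qquad L(t,i)\le M(t,i)Z(t,i)/b .$$

For $t=1$ this follows from $U(1,i)=Z(1,i)\Sigma(1,i)$ and $L(1,i)=0$. At a later update, let $M$ be the preceding value of the sum and write $\Sigma=\Sigma(t,i)$. The induction hypothesis gives

$$L(t,i)\le\frac{G(t,i)}{b\Sigma/M}=\frac{MZ(t,i)}b,\qquad U(t,i)\ge\frac{G(t,i)}{1+M\Sigma}=\frac{Z(t,i)}{M+1/\Sigma},$$

which proves the claim.

The event in the proposition therefore implies $M(t,3)\ge\sqrt{b/R}$. Since $EM(t,3)\le3t$, Markov's inequality completes the proof. ∎

For this model we may take $A=6$ and $\kappa=6b$. Møller's processes need order $\sqrt b$ sweeps to agree within a factor of two, so the rate $\sqrt\kappa$ in the remarks after Proposition 2 is sharp. Theorem 1 gives an exact draw in $O(\log^2(2+b))$ sweeps.

(iii) Theorems 1 and 2 determine the worst-case mixing time over the class (2). Individual models in the class may mix faster. They may also admit faster methods that do not use the Gibbs sampler.

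(iv) The hypotheses in (1) are those of Møller's Theorem 2. Positivity of the $\beta_i$ is used for confinement, and the restriction to pairwise interactions is used in (4) and in Proposition 2. Models with some $\beta_i=0$, such as the hierarchy of Jovanovski and Madras (2014), are not covered, nor are models with higher order interactions.
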